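# Concave Cascades at Group Scale: (1±ε) Summaries for Any Size and Depth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An advertiser who can target only $m$ groups hopes that most details of the underlying network do not matter. For live-edge diffusion this is known to be true, because influence is a coverage function. For general submodular influence it is false, even if a polynomial error factor is allowed.

In this paper we prove it for *concave cascades*, in which the adoption level of each node is a nondecreasing concave function of a nonnegative weighted sum of its inputs. Their influence functions are the normalized monotone deep submodular functions. We place no bound on the number of nodes, the number of rounds or the weights. We (1) show that every concave cascade is close to a flow problem on a tree of small total capacity, (2) deduce that one pilot campaign per group and $\tilde O(m^2/(\varepsilon^6\delta^2))$ random campaigns predict the influence within $1\pm\varepsilon$ on all but a $\delta$ fraction of campaigns, under any distribution, and (3) prove that $m$ scale factors and $\tilde O(m^4/\varepsilon^6)$ bits determine the influence of *all* $2^m$ campaigns within $1\pm\varepsilon$. These are bounds on information. We do not give a polynomial-time encoder, decoder or learner.

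**Keywords:** Group Diffusion, Coarse-Graining, Deep Submodular Functions, Sketching, Sample Complexity

## 1. INTRODUCTION

Billboards, commercials and newspapers reach groups of people. Eftekhar, Ganjali and Koudas [7] therefore moved influence maximization [11] from individuals to groups. They proposed a coarse-grained model that records only the fraction of each group that has adopted. In their experiments it selected groups about as well as a simulation of every individual did.

This raises a question that does not depend on their particular formulas: *how much information about a network is needed to predict every group campaign?* A table of outcomes has $2^m$ entries, and the network itself can be arbitrarily large. A coarse-grained description worth having should be polynomial in $m$ alone. Three features make this difficult.

**(1) Saturation is nested.** The saturated response of one community is the input of the next, over any number of rounds.

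**(2) Cascades amplify.** A small input may grow exponentially, so errors cannot simply be added round by round.

**(3) The error must be relative.** Campaigns differ by orders of magnitude, and an error proportional to the population says nothing about most of them.

**Example 1.** A community adopts in proportion to the number of billboards it sees, up to two. With three billboards its response is proportional to $f(S)=\min(2,|S|)$. Every coverage function satisfies
$$f(12)+f(13)+f(23)\le f(1)+f(2)+f(3)+f(123),$$
whereas here the two sides are 6 and 5. Thus one saturating community already rules out accurate approximation by a live-edge model. We allow arbitrarily many such communities, feeding one another in any pattern.

**Contributions and overview.** Section 3 defines concave cascades and proves the structural result (Theorem 1). After unfolding a cascade into a tree, we can discard enough saturation points that the remaining ones have small *total capacity*. The tree may still be enormous.

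Section 4 shows that total capacity, rather than size, controls statistical complexity (Theorem 2). This gives the learning bound (Theorem 3) and our main result, a summary of polynomial length that is accurate for every campaign (Theorem 4). Section 5 treats unlimited time and unequal budgets, and shows that one S-shaped response forces exponential length.

## 2. BACKGROUND

**Diffusion models.** The independent cascade and linear threshold models are reachability in a random live-edge graph [11], so their influence functions are coverage functions. The coarse-grained model of [7] propagates real-valued progress fractions instead. Dolhansky and Bilmes [6] and Bilmes and Bai [5] introduced deep submodular functions, which are built by alternating nonnegative sums and concave functions. They showed that depth strictly enlarges the class, and they discussed how to learn it.

**Summarizing and learning set functions.** Every monotone submodular function has a polynomial-size approximation within $\tilde O(\sqrt m)$ [8]. Balcan and Harvey [2] showed that a factor $\tilde\Omega(m^{1/3})$ is unavoidable for sketching or learning, even with unlimited computation. Coverage functions have $(1+\varepsilon)$ sketches [1]. A sum of submodular functions can be reduced to few terms [3, 18], but this does not shorten the terms themselves. The sample bounds of [17] for learning influence grow with the network.

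We know of no earlier polynomial bound, for either $(1+\varepsilon)$ sketching or distribution-free $(1+\varepsilon)$ learning, that covers deep submodular functions of unrestricted size.

**Techniques we build on.** Peeling a network layer by layer is standard in norm-based generalization bounds [4, 9]. Those bounds assume control of the weights, which we do not have. Theorem 1 supplies a substitute, and Theorem 2 adapts peeling to it. The passage from learning to compression by the minimax theorem is due to Moran and Yehudayoff [16]. Medians are used for real-valued compression in [10].

We use three standard facts. Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

*Contraction* [12, 14]. If the $\psi_j$ are 1-Lipschitz and the numbers $o_i,z_{ij}$ are bounded, then
$$\mathbb E\sup_i\Big[o_i+\sum_j\sigma_j\psi_j(z_{ij})\Big]\le \mathbb E\sup_i\Big[o_i+\sum_j\sigma_jz_{ij}\Big].$$

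*Bounded differences* [13]. Let $G$ depend on at most $N$ independent variables, each of which can change it by at most $b$. Then $\Pr(G\ge \mathbb EG+s)\le e^{-2s^2/(Nb^2)}$ for $s\ge0$.

*Symmetrization* [15]. For i.i.d. $S,S_1,\dots,S_N$ and a bounded family of functions $\ell$,
$$\mathbb E\sup_\ell\Big[\mathbb E\ell(S)-\frac1N\sum_j\ell(S_j)\Big]\le\frac2N\,\mathbb E\sup_\ell\sum_j\sigma_j\ell(S_j).$$

## 3. CONCAVE GROUP DIFFUSION

### 3.1 Modeling

There are $m\ge2$ groups, possibly overlapping, and a *campaign* is a set $S\subseteq[m]$. The network has finitely many nodes, which may be individuals or communities. Each node $v$ starts at $\lambda_v^0=0$ and evolves by
$$\lambda_v^{i}(S)=\varphi_v^i\Big(\sum_{g\in S}b^i_{gv}+\sum_u w^i_{uv}\lambda_u^{i-1}(S)\Big).\tag{1}$$
All coefficients are nonnegative. Each response $\varphi_v^i:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, and vanishes at zero. The *final influence* after $t$ rounds is
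$$f(S)=\mathbb E\sum_v\mu_v\lambda_v^t(S),$$
where $\mu_v\ge0$ is the size of node $v$. The coefficients and responses may be random, with any finitely supported joint law that does not depend on $S$. We write $\mathcal C$ for the class of all such $f$, over all networks and all $t$.

The class includes the following models.

- **Live-edge diffusion**, where each targeted group supplies its own random set of first adopters. Take $\varphi(z)=\min(1,z)$, and put weight 1 on live edges and first adopters.
- **Population threshold dynamics**, where $\varphi_v$ is a concave distribution function of the thresholds in community $v$.
- **The continuous form of the update in [7].** With infinitesimal increments, that update reads $d\lambda_B=(1-\lambda_B)\sum_Aw_{AB}\,d\lambda_A$. It integrates to the fixed-point equation of (1) with $\varphi(z)=1-e^{-z}$.

We make no claim about the discrete update of [7], or about binary threshold models that have no live-edge form.

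We fix $0<\varepsilon\le1/2$ and write $x\approx_\varepsilon y$ for $e^{-\varepsilon}y\le x\le e^{\varepsilon}y$.

**Problem 1.** Encode each $f\in\mathcal C$ in a short summary from which a decoder, without access to the network, can recover every $f(S)$ within a factor $1\pm O(\varepsilon)$.

### 3.2 Capacity Trees

A *capacity tree* $T$ is a finite rooted tree. Each leaf has a group label and a positive weight. Each internal node $u$ other than the root is a *gate*, with a capacity $c_u>0$.

On a campaign $S$, a leaf outputs its weight if its label is in $S$, and outputs zero otherwise. A gate outputs the smaller of its capacity and the sum of its children's outputs. The root outputs the sum of its children's outputs, denoted $T(S)$.

By induction, $T$ is monotone and subadditive, and
$$T(S)=\min_A\Big[\sum_{u\in A}c_u+\text{weight of the leaves labeled in $S$ that lie below no gate of }A\Big].\tag{2}$$
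Here $A$ ranges over *cuts*, the sets of gates in which none lies below another. To *remove* a gate is to attach its children to its parent. This never decreases $T$.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $W(T)$, $W_u$ | Total leaf weight, and leaf weight below gate $u$ |
| $c_u/W_u$ | The *ratio* of gate $u$ |
| $\mathrm{Cap}(T)$ | Sum of the capacities of all gates |
| depth | Largest number of gates above a leaf |
| $R$ | The numbers $(1+\varepsilon)^{-i}$, $i=0,1,\dots$, that are at least $1/m$ |
| $K$ | Size of $R$, at most $1+2\varepsilon^{-1}\ln m$ |
| $L$ | $\lceil 2Km^2/\varepsilon^2\rceil$ |

**Lemma 1.** *The members of $\mathcal C$ are exactly the functions computed by capacity trees.*

**Proof.** Over all campaigns and random outcomes, a response $\varphi$ is evaluated at finitely many positive points $z_1<\dots<z_k$. Interpolate linearly through these points and the origin, and keep the function constant after $z_k$. The slopes satisfy $s_1\ge\dots\ge s_k\ge s_{k+1}=0$, and the interpolant is
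$$\sum_i(s_i-s_{i+1})\min(z_i,z).$$
Hence $f$ is built from the indicators $\mathbf 1[g\in S]$ by nonnegative combinations and by maps $\min(c,\cdot)$. Tree functions are closed under both operations. Conversely, (1) evaluates a tree in finitely many rounds. ∎

The next lemma disposes of amplification. Weight beyond what a group needs to fill a gate alone can be discarded.

**Lemma 2.** *Every $f\in\mathcal C$ is computed by a tree of weight $\sum_gf(\{g\})$ whose ratios all lie in $[1/m,1]$.*

**Proof.** Let $W_u(g)$ be the weight of the leaves labeled $g$ below $u$. We enforce $W_u(g)\le c_u$ for all $u$ and $g$, working upward from the leaves.

When we reach $u$, the inequality holds at every lower gate. So the input to $u$ on the campaign $\{g\}$ is exactly $W_u(g)$. If this exceeds $c_u$, multiply the weights of the leaves labeled $g$ below $u$ by $c_u/W_u(g)$. The lower inequalities remain true, and the input to $u$ on $\{g\}$ becomes $c_u$.

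By monotonicity, $u$ outputs $c_u$ on every campaign containing $g$, both before and after the change. Other campaigns are unaffected. Thus the function of the tree is unchanged.

At the end no gate truncates a singleton campaign, so the leaves labeled $g$ have total weight $f(\{g\})$. Also $W_u\le mc_u$. Finally, remove all gates with $c_u\ge W_u$, since they never truncate. ∎

### 3.3 Pruning the Saturation Points

Call a tree *regular* if its ratios belong to $R$ and its depth is at most $L$.

**Theorem 1.** *Let $f\in\mathcal C$ and $W=\sum_gf(\{g\})$. There is a regular tree $T$ with $W(T)=W$ and $\mathrm{Cap}(T)\le KW/\varepsilon$ such that, for every $S$,*
$$f(S)\le T(S)\le(1+\varepsilon)^2f(S)+\frac{\varepsilon W}{2m}.$$

**Proof.** Start from the tree of Lemma 2. None of the following steps changes a leaf or the weight $W_u$ of a surviving gate.

*Step 1: round the ratios.* Raise each capacity until its ratio belongs to $R$. Capacities grow by a factor of at most $1+\varepsilon$. By (2), so do the values of the tree.

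*Step 2: remove redundant gates.* Process the gates upward. For a gate $u$ of ratio $\rho$, let $Z(u)$ consist of the topmost gates among those strictly below $u$ that have been kept and have the same ratio $\rho$. Call a leaf *private* to $u$ if it lies below $u$ but below no gate of $Z(u)$. Keep $u$ if its private leaves weigh more than $\varepsilon c_u$, and remove it otherwise.

To bound the error, take an optimal cut for $S$ before this step, and replace each removed gate $u$ in it by $Z(u)$. The result is a cut of kept gates. The new capacities satisfy
$$\sum_{v\in Z(u)}c_v=\rho\sum_{v\in Z(u)}W_v\le\rho W_u=c_u,$$
and the newly exposed leaves weigh at most $\varepsilon c_u$. So the cost of the cut grows by a factor of at most $1+\varepsilon$. This factor is paid once, however many nested gates were removed.

To bound the capacity, fix $\rho$. A leaf is private to at most one kept gate of ratio $\rho$, namely its lowest such ancestor. Hence these gates have total capacity at most $W/\varepsilon$. Summing over $\rho\in R$ gives $KW/\varepsilon$.

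*Step 3: limit the depth.* Since all ratios are at least $1/m$, the kept gates satisfy $\sum_uW_u\le mKW/\varepsilon$. This sum counts the weight of a leaf once for each gate above it. The leaves with more than $L$ gates above them therefore weigh at most
$$\frac{mKW}{\varepsilon L}\le\frac{\varepsilon W}{2m}.$$
Remove every gate that has at least $L$ gates strictly above it. By (2), the values grow by at most this weight. ∎

## 4. COARSE-GRAINED SUMMARIES

The tree of Theorem 1 can still have arbitrarily many gates, so we cannot simply store it. Instead we show that such trees are poor at fitting random signs.

### 4.1 Total Capacity Controls Complexity

**Theorem 2.** *Fix a list of at most $N$ campaigns $S_j$, and put*
$$\theta=\sqrt{2N\ln\big(3(L+1)(K+m)\big)}.$$
*Let $\mathcal A_k$ be the family of regular trees with $W(T)\le k$ and $\mathrm{Cap}(T)\le Kk/\varepsilon$. Then*
$$\mathbb E\sup_{T\in\mathcal A_k}\sum_j\sigma_jT(S_j)\le\frac{2\theta Kk}{\varepsilon}.$$

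**Proof.** We charge a tree $\theta$ per unit of capacity, and define
$$Q(T)=\sum_j\sigma_jT(S_j)-\theta\,\mathrm{Cap}(T).$$
Multiplying all weights and capacities by a positive constant multiplies $Q$ by that constant and preserves the ratios.

Let $\mathcal T_d$ be the family of trees with weight 1, ratios in $R$ and depth at most $d$. Put
$$X_d=\max\Big(\theta,\ \sup_{T\in\mathcal T_d}Q(T)\Big),\qquad \gamma=\frac N\theta e^{-\theta^2/(2N)}.$$
We prove by induction that
$$\mathbb EX_d\le\theta+(d+1)(K+m)\gamma.\tag{3}$$

We first record a tail bound. Suppose that changing one sign changes a variable $G$ by at most $2\rho$, where $0<\rho\le1$. Bounded differences gives
$$\mathbb E(G-\mathbb EG-\theta\rho)_+\le\int_{\theta\rho}^\infty e^{-s^2/(2N\rho^2)}\,ds\le\gamma.\tag{4}$$

A tree in $\mathcal T_d$ is a convex combination of the branches at its root, each rescaled to weight 1. Its $Q$-value is the same combination of theirs, so it is at most that of the best branch. There are two kinds of branch.

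A single leaf labeled $g$ has $Q$-value $Y_g=\sum_j\sigma_j\mathbf 1[g\in S_j]$. By (4) with $\rho=1$, we have $\mathbb E(Y_g-\theta)_+\le\gamma$. This proves (3) for $d=0$.

Every other branch is a gate of capacity $\rho\in R$ placed over a tree in $\mathcal T_{d-1}$. Its $Q$-value is at most $G_\rho-\theta\rho$, where
$$G_\rho=\sup_{T\in\mathcal T_{d-1}}\Big[\sum_j\sigma_j\min\big(\rho,T(S_j)\big)-\theta\,\mathrm{Cap}(T)\Big].$$
Let $B=\theta+d(K+m)\gamma$. Contraction and the induction hypothesis give $\mathbb EG_\rho\le\mathbb EX_{d-1}\le B$. Consequently
$$X_d\le B+\sum_g(Y_g-\theta)_++\sum_{\rho\in R}(G_\rho-\mathbb EG_\rho-\theta\rho)_+.$$
Changing one sign changes $G_\rho$ by at most $2\rho$, because the gate outputs at most $\rho$. Taking expectations and using (4) proves (3).

By the choice of $\theta$, inequality (3) gives $\mathbb EX_L\le\theta+N/(3\theta)\le2\theta$. After rescaling, every $T\in\mathcal A_k$ satisfies
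$$\sum_j\sigma_jT(S_j)\le kX_L+\theta Kk/\varepsilon.$$
The theorem follows, since $K/\varepsilon\ge2$. ∎

### 4.2 Predicting Campaigns from Samples

If $f(\{g\})=0$, then monotonicity and subadditivity show that $g$ never matters. We discard such groups and consider only nonempty campaigns. The case of fewer than two remaining groups is trivial.

A *scale vector* $a=(a_1,\dots,a_m)$ consists of powers of two with integer exponents. Define
$$\mathcal C(a)=\{h\in\mathcal C:\ a_g/2<h(\{g\})\le a_g\text{ for all }g\},\qquad r(S)=\max_{g\in S}a_g.$$
The influences of the $m$ single-group campaigns determine the scale vector of a cascade. Every $h\in\mathcal C(a)$ satisfies
$$r(S)/2<h(S)\le m\,r(S).\tag{5}$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Fix a scale vector $a$, a positive function $f$ on nonempty campaigns, a distribution $\mathcal D$ on these campaigns, and $0<\delta<1$. Draw*
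$$N\ge \frac{C\,m^2\ln^5(m/\varepsilon)}{\varepsilon^6\delta^2}$$
*campaigns independently from $\mathcal D$. With probability at least $1-e^{-m}$, every $h\in\mathcal C(a)$ with $h\approx_\varepsilon f$ on all the samples satisfies*
$$\Pr_{S\sim\mathcal D}\big[h(S)\approx_{8\varepsilon}f(S)\big]\ge1-\delta.$$

In particular, to learn $f\in\mathcal C$ it suffices to take *any* concave cascade, of any size, that has the same scale vector and fits the observed influences.

**Proof.** *Separating the scales.* For each value $r$ occurring in $a$, let
$$M_r=\{g:\ \varepsilon r/m<a_g\le r\}.$$
Since these values are powers of two,
$$\sum_r|M_r|\le m\big(1+\log_2(m/\varepsilon)\big).\tag{6}$$

Let $h\in\mathcal C(a)$. The function $h_r(S)=h(S\cap M_r)/r$ belongs to $\mathcal C$, and its singleton values sum to at most $|M_r|\le m$. Theorem 1 gives a tree $T_r\in\mathcal A_{|M_r|}$ with
$$h_r\le T_r\le(1+\varepsilon)^2h_r+\varepsilon/2.$$

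Suppose $r(S)=r$. Then $h_r(S)>1/2$, so $T_r(S)\le(1+\varepsilon)^3h_r(S)$. The groups in $S\setminus M_r$ have total singleton influence at most $\varepsilon r$, so
$$h_r(S)\le h(S)/r\le(1+2\varepsilon)h_r(S).$$
Therefore
$$T_r(S)>1/2\quad\text{and}\quad rT_r(S)\approx_{3\varepsilon}h(S)\qquad\text{whenever }r(S)=r.\tag{7}$$

*Uniform convergence.* Define the loss
$$\ell_S(z)=\min\left\{1,\ \left(\frac1\varepsilon\left|\ln\frac{r(S)\max(z,1/2)}{f(S)}\right|-4\right)_+\right\}.$$
It is $(2/\varepsilon)$-Lipschitz in $z$. Let
$$\Psi=\sup\Big[\mathbb E_{S\sim\mathcal D}\,\ell_S\big(T_{r(S)}(S)\big)-\frac1N\sum_j\ell_{S_j}\big(T_{r(S_j)}(S_j)\big)\Big],$$
where the supremum is over all tuples of trees $T_r\in\mathcal A_{|M_r|}$.

Apply symmetrization and then contraction. The resulting supremum splits over the scales, and Theorem 2 applies to the samples of each scale. With (6), this gives
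$$\mathbb E\Psi\le\frac4{N\varepsilon}\sum_r\frac{2\theta K|M_r|}{\varepsilon}=O\!\left(\frac{m\ln^{5/2}(m/\varepsilon)}{\varepsilon^3\sqrt N}\right).$$
For large enough $C$ this is at most $\delta/2$. One sample changes $\Psi$ by at most $1/N$, so
$$\Pr(\Psi>\delta)\le e^{-N\delta^2/2}\le e^{-m}.$$

*Conclusion.* Assume $\Psi\le\delta$, and let $h\approx_\varepsilon f$ on the samples. By (7), the trees associated with $h$ have loss zero on every sample. Their expected loss is thus at most $\delta$. So the loss is below 1 outside a set of $\mathcal D$-measure at most $\delta$. Wherever it is below 1 we have $rT_r(S)\approx_{5\varepsilon}f(S)$, and (7) gives $h(S)\approx_{8\varepsilon}f(S)$. ∎

### 4.3 A Summary for All Campaigns

We now remove the exceptional campaigns. Let $N$ be the smallest sample size allowed by Theorem 3 for $\delta=1/3$.

A *record* for $f\in\mathcal C(a)$ is a list of $N$ pairs $(S_j,y_j)$. Here $S_j$ is a nonempty campaign, and $y_j$ is $\ln(f(S_j)/r(S_j))$ rounded to a nearest multiple of $\varepsilon/2$. A *summary* consists of the list of discarded groups, the scale vector, and $q=18m+1$ records.

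**Algorithm 1: decode**

**input:** a summary and a campaign $S$
**output:** an estimate $\hat f(S)$

1. Drop the discarded groups from $S$. If nothing remains, return 0.
2. For each record, go through a fixed enumeration of the capacity trees with rational parameters. Select the first one whose function $h$ lies in $\mathcal C(a)$ and satisfies $|\ln(h(S_j)/r(S_j))-y_j|\le\varepsilon/2$ for all pairs in the record.
3. Return the median of the $q$ selected values $h(S)$.

**Theorem 4.** *Every $f\in\mathcal C$ has a summary for which $\hat f(S)\approx_{8\varepsilon}f(S)$ holds for all $S\subseteq[m]$. Apart from the $m$ exponents of the scale vector, its length is*
$$O\big(m^4\varepsilon^{-6}\ln^6(m/\varepsilon)\big)\ \text{bits}.$$

**Proof.** Step 2 terminates on every record for $f$. To see this, take a tree for $f$ and decrease its parameters slightly to rational values. Its function remains in $\mathcal C(a)$. It also passes the test, because $f$ passes with a margin of $\varepsilon/4$. Any function that passes satisfies $h(S_j)\approx_\varepsilon f(S_j)$ for all $j$.

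Call a record *good for $S$* if its selected function satisfies $h(S)\approx_{8\varepsilon}f(S)$. By Theorem 3, for every distribution on nonempty campaigns, some record is good on a set of measure at least $2/3$.

There are finitely many records and finitely many campaigns. The minimax theorem therefore gives one distribution on records that, for every fixed $S$, yields a record good for $S$ with probability at least $2/3$.

Draw $q$ records independently from this distribution. By bounded differences, the probability that at most half of them are good for a given $S$ is at most $e^{-q/18}<2^{-m}$. By a union bound, some choice of records has a good majority for every $S$. For that choice, every median lies in the required interval.

It remains to count bits. A campaign takes $m$ bits. By (5), each $y_j$ has $O(\varepsilon^{-1}\ln m)$ possible values. The records thus take $qN\,(m+O(\ln(m/\varepsilon)))$ bits, which is within the stated bound. ∎

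Replacing $\varepsilon$ by $\varepsilon/16$ gives accuracy $1\pm\varepsilon$. The exponents cannot be omitted, since any summary must convey the magnitudes of the singleton influences.

## 5. EXTENSIONS AND LIMITS

### 5.1 Unlimited Time and Unequal Budgets

**Corollary 1.** *Theorem 4 holds, with $9\varepsilon$ in place of $8\varepsilon$, for every finite-valued pointwise limit of members of $\mathcal C$. In particular, it holds for convergent cascades that run forever.*

**Proof.** The limit $f$ is monotone and subadditive. After groups of zero influence are discarded, it is positive on the finitely many nonempty campaigns. Hence some $h\in\mathcal C$ satisfies $h\approx_\varepsilon f$ everywhere. Summarize $h$. ∎

Unequal budgets were left for future work in [7]. To allow them, replace the advertising term in (1) by $\sum_gb^i_{gv}x_g$, where $x_g$ is the budget of group $g$.

**Corollary 2.** *Suppose each budget lies in $\{0\}\cup[1,B]$, and let $m'=m(1+\lfloor\varepsilon^{-1}\ln B\rfloor)$. A summary of the length in Theorem 4, with $m'$ in place of $m$, determines the influence of every budget vector within a factor $e^{\pm9\varepsilon}$.*

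**Proof.** Concavity gives $\varphi(cz)\le c\varphi(z)$ for $c\ge1$. By induction on the rounds, $f(cx)\le cf(x)$. Rounding each positive budget down to a power of $e^\varepsilon$ therefore loses a factor of at most $e^\varepsilon$. Introduce one new group for each pair of an original group and a rounded budget, and apply Theorem 4. ∎

These summaries can be prepared before prices or constraints are known. For instance, maximizing the function $\hat f$ of Theorem 4 over any family of campaigns achieves at least $e^{-16\varepsilon}$ times the true optimum over that family.

### 5.2 What Cannot Be Summarized

**Proposition 1.** *Suppose the S-shaped response $\varphi(z)=\min(1,(2z-1)_+)$ is allowed in (1). Then summaries accurate within any finite factor require $\Omega(2^m/\sqrt m)$ bits.*

**Proof.** On two inputs in $\{0,1\}$, this response computes AND with weights $1/2$ and OR with weights 1. So for each family of campaigns of size $\lfloor m/2\rfloor$, some cascade has influence 1 when $S$ contains a member of the family, and influence 0 otherwise. A multiplicative approximation identifies the family. There are $2^{\binom m{\lfloor m/2\rfloor}}$ families. ∎

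The encoder in Theorem 4 also needs more than black-box experiments. Goemans et al. [8] show that polynomially many value queries cannot approximate a monotone submodular function everywhere within $o(\sqrt m/\log m)$. Their hard instances are $\min(\alpha,|S|)$ and functions of the form $\min\big(\alpha,\ \min(\beta,|S\cap U|)+|S\setminus U|\big)$, all of which lie in $\mathcal C$. So a short summary always exists, but few experiments cannot always find it.

## 6. CONCLUSION AND FUTURE WORK

Seen through $m$ groups and up to a factor $1\pm\varepsilon$, a concave cascade is described by its $m$ scales and polynomially many further bits. This holds however large the network is and however long the diffusion runs. Deep submodular functions of unrestricted width and depth thus share the sketching and sample bounds of coverage functions up to polynomial factors, and they escape the lower bound for general submodular functions.

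Three questions remain open. First, can the summary itself be a concave cascade with polynomially many nodes, or otherwise be decoded efficiently? Second, can the $m^2$ in Theorem 3 be reduced to nearly $m$? Third, does Theorem 4 hold for individuals with binary states and concave threshold distributions on arbitrary networks?
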